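# Dimension-free limits of parallel real-time iterations for Lipschitz nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear model predictive control; Real-time iteration; Parallel algorithm; Oracle complexity

## Abstract

The computation needed to control a nonlinear system in real time is determined in an oracle model. The plant is unconstrained and consists of a known linear system and a globally Lipschitz nonlinearity that can only be evaluated. Each processor completes $q$ evaluations per sampling period, other operations are free, and guarantees must hold uniformly over any number $d$ of coupled copies of the plant. For integer $q$ and a finite time interval, the best worst-case quadratic cost is proved to be the value of a semidefinite program. It is approached by a parallel iteration with precomputed matrices. For real $q>1$, the best exponential decay rate is given in closed form by a discounted Hautus test and is approached with a finite receding horizon. Neither limit can be improved by derivatives, randomization, or a number of processors subexponential in $d$. For single-input plants with an actuator nonlinearity, the largest unstable exponent determines the sequential work per sample. The sum of the unstable exponents determines the total work of deterministic controllers, up to one evaluation per sample.

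## 1. Introduction

Nonlinear model predictive control (NMPC) chooses each input by planning with a nonlinear model while the plant keeps moving. There is rarely time to finish the plan, so real-time iterations perform a few solver steps per sample and carry the unfinished result forward. Closed-loop stability is known when the initial guess is good and either the sampling period is short or the number of steps is large (Diehl, Findeisen, Allgöwer, Bock, & Schlöder, 2005; Liao-McPherson, Nicotra, & Kolmanovsky, 2020; Stomberg, Engelmann, Diehl, & Faulwasser, 2024; Zanelli, Tran-Dinh, & Diehl, 2021). Explicit iteration counts are available for linear plants (Liao-McPherson, Skibik, Leung, Kolmanovsky, & Nicotra, 2022). All of these are sufficient conditions for given solvers.

Parallel hardware shortens each step. The Riccati recursion can be carried out in logarithmic depth (Nielsen & Axehill, 2015; Särkkä & García-Fernández, 2023), and the horizon can be split into subproblems (Bhan, Mahoney, & Na, 2026; Na, Anitescu, & Kolar, 2021). Deng and Ohtsuka (2019) use coupling matrices from the preceding iteration, so that a whole iteration costs little more than one stage. They prove local superlinear convergence and observe that about one iteration per update suffices for a quadrotor. Once an iteration is this cheap, the remaining sequential resource is the number of iterations that fit into a sampling period. How much of this resource does control require? Could a better algorithm, or more processors, replace it?

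For communication, the corresponding question is answered by the data-rate theorem (Nair & Evans, 2004; Tatikonda & Mitter, 2004). For static optimization, it is answered by oracle complexity (Nemirovski & Yudin, 1983). There, semidefinite programming is used to analyze algorithms (Drori & Teboulle, 2014; Lessard, Recht, & Packard, 2016), and some exact limits are known (Drori & Taylor, 2022; Park & Ryu, 2022). We know of no comparable result for a solver that must meet the deadlines of an evolving nonlinear plant.

In this paper, such results are obtained for unconstrained plants with a globally Lipschitz black-box nonlinearity. As is usual in oracle complexity, only evaluations are charged and the guarantees must be independent of the dimension. Let $q$ be the number of consecutive evaluations that fit into a sampling period.

- For integer $q$ and a finite time interval, the best worst-case quadratic cost is the value of a semidefinite program (Theorem 1). It is approached by alternating a linear-quadratic solve with a parallel evaluation of all stages.
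- For real $q>1$, the best decay rate is given by formula (10), which involves only the uncontrollable modes of linear plants (Theorem 2). This yields a necessary and sufficient condition for global exponential stabilization.
- For single-input plants with an actuator nonlinearity, the tradeoff between $q$ and the number of processors is determined for deterministic controllers, up to one evaluation per sample (Theorem 3).

The first two lower bounds cover randomized algorithms with derivatives of all orders and subexponentially many processors. The constructions use no derivatives and need no initial guess.

Section 2 specifies the plant and the controllers. Sections 3 and 4 treat the cost and the decay rate. Section 5 gives examples and studies the number of processors, and Section 6 concludes.

## 2. Problem formulation

### 2.1. Plant

Consider
$$
x_0=w_0,\qquad x_{t+1}=f_t(x_t,u_t)+w_{t+1},\qquad f_t(x,u)=Ax+Bu+E\phi_t(Cx+Du), \tag{1}
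$$
with state $x$, input $u$, and unknown disturbance $w$. The real matrices $A,B,C,D,E$ are known, and $A$ is $n\times n$. We write $z_t=Cx_t+Du_t$ and $v_t=\phi_t(z_t)$.

Every entry of $x,u,w,z,v$ is a vector in $\mathbb R^d$, so $A$ acts as $A\otimes I_d$, and likewise for the other matrices. For $d=1$, (1) is an ordinary Lur'e system. For $d>1$, it consists of $d$ copies of the linear part, coupled through $\phi_t$.

The sequence $(\phi_t)$ is called the *model*. It is *admissible* if
$$
\phi_t(0)=0,\qquad \|\phi_t(z)-\phi_t(z')\|\le\|z-z'\|\quad\text{for all } t,z,z'. \tag{2}
$$
Any Lipschitz constant can be absorbed into $E$, so the nonlinearity need not be small. A guarantee is *dimension-free* if it holds with the same constants for all $d$ and all admissible models.

### 2.2. Real-time controllers

The sampling period is the unit of time. Let $q\ge1$. A *$(q,P)$-controller* starts at time zero and knows nothing about the model except (2). At each integer time $t$, it measures $x_t$ and applies $u_t$.

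The controller has $P$ processors. An idle processor may be given any index $s$ and point $z$ at any time. It returns $\phi_s(z)$ after $1/q$ time units, together with all derivatives at $z$ if the model is smooth. Other arithmetic, memory, communication, and random numbers are free. Evaluations started together form a *round*.

**Remark 1.** No form is prescribed for the algorithm. Newton-type, continuation, and sampling methods are all covered. With an explicit discretization, one iteration of Deng and Ohtsuka (2019) is one round with a processor for each stage. Free linear algebra only strengthens the lower bounds. Apart from evaluations, the algorithms below use only linear maps that can be computed offline.

### 2.3. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. A signal without a time index denotes the stacked sequence. Subspaces and quadratic forms defined for $d=1$ are extended to entries in $\mathbb R^d$ coordinate by coordinate, which preserves positive definiteness. The superscripts $*$ and $\dagger$ on a matrix denote the conjugate transpose and the pseudoinverse.

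## 3. Optimal real-time iteration

In this section, $q$ and the final time $T$ are positive integers. Given weights $Q\succeq0$ and $R\succ0$, write
$$y_t=C_yx_t+D_yu_t=(Q^{1/2}x_t,\;R^{1/2}u_t),$$
with $u_T=0$. We seek the infimum of the numbers $J$ for which
$$
\sum_{t=0}^T\|y_t\|^2\le J\sum_{t=0}^T\|w_t\|^2 \tag{3}
$$
can be made a dimension-free guarantee.

### 3.1. Motivation

The plant is linear if $v$ is regarded as an input. For multipliers $\xi=(p_0,\dots,p_T,\mu_0,\dots,\mu_{T-1})$, define $\lambda_T=C_y^\top p_T$ and, for $t<T$,
$$
\begin{aligned}
\lambda_t&=A^\top\lambda_{t+1}+C^\top\mu_t+C_y^\top p_t,\\
\beta_t&=B^\top\lambda_{t+1}+D^\top\mu_t+D_y^\top p_t,\qquad \nu_t=E^\top\lambda_{t+1}.
\end{aligned}
$$
Summation by parts shows that every trajectory satisfies
$$
\langle p,y\rangle+\langle\mu,z\rangle=\langle\lambda,w\rangle+\langle\beta,u\rangle+\langle\nu,v\rangle. \tag{4}
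$$
Round $k$ starts at time $k/q$, and there are $\bar k=qT$ rounds. The stationarity conditions for the inputs that are still free define the subspace
$$
\mathcal N_k=\{\xi:\ \beta_t=0\text{ for all } t<T \text{ with } qt\ge k\}.
$$

An iteration with frozen Jacobians, such as that of Bock, Diehl, Kostina, and Schlöder (2007), replaces $v$ by evaluated values and solves a linear problem. It remains to decide how far those values should be trusted. We introduce weights
$$
c_{s,0}>c_{s,1}>\dots>c_{s,\bar k}>0,\qquad 0\le s<T, \tag{5}
$$
where $c_{s,k}$ measures the uncertainty about stage $s$ after $k$ rounds. Put $c_{s,-1}=c_{s,0}$ and $a_{s,k}=c_{s,k}-c_{s,k+1}$, and define
$$
\begin{aligned}
\Theta_k(\xi)&=J\|p\|^2+\sum_s c_{s,k}\big(\|\mu_s\|^2-\|\nu_s\|^2\big)-\sum_{qt>k}\|\lambda_t\|^2,\\
\Xi_k(\xi)&=J\|p\|^2+\sum_s\big(c_{s,k}\|\mu_s\|^2-c_{s,k-1}\|\nu_s\|^2\big)-\sum_{qt\ge k}\|\lambda_t\|^2.
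\end{aligned}
$$
The weights are chosen by the semidefinite program
$$
J^\star=\inf\{J:\ \text{for some } c \text{ satisfying (5)},\ \Xi_k\succ0\text{ on }\mathcal N_k\text{ for }0\le k\le\bar k\}. \tag{6}
$$
Its size does not depend on $d$. It is feasible because $\nu_s$ involves only $p$ and the $\mu_{s'}$ with $s'>s$: take $c_{s,k}\in(\Lambda^{s+1},2\Lambda^{s+1})$ with $\Lambda$ large, and then take $J$ large.

### 3.2. Algorithm

Fix a feasible pair $(J,c)$. Each stage stores averages $(\bar z_s,\bar v_s)$ of its evaluation points and values, initially zero. The information available at the start of round $k$ is collected in
$$
\ell_k(\xi)=\sum_{qt\le k}\langle\lambda_t,w_t\rangle+\sum_{qt<k}\langle\beta_t,u_t\rangle+\langle\nu,\bar v\rangle-\langle\mu,\bar z\rangle .
$$

**Algorithm 1** (round $k$, $0\le k<\bar k$)

*Step 1. Measurement.* If $k=qt$, recover $w_t$ from $x_t$.

*Step 2. Linear-quadratic solve.* Compute the maximizer $\xi^\circ=(p^\circ,\mu^\circ)$ of $2\ell_k-\Theta_k$ on $\mathcal N_k$. If $k=qt$, apply as $u_t$ a Lagrange multiplier of the constraint $\beta_t=0$. That is, choose $u_t$ so that $\xi^\circ$ is stationary for $2\ell_k+2\langle\beta_t,u_t\rangle-\Theta_k$ on $\mathcal N_{k+1}$.

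*Step 3. Evaluation.* For $s=0,\dots,T-1$ in parallel, set
$$
z_s^k=\bar z_s+c_{s,k}\mu_s^\circ,\qquad v_s^k=\phi_s(z_s^k),
$$
$$
(\bar z_s,\bar v_s)\leftarrow(\bar z_s,\bar v_s)+\frac{a_{s,k}}{c_{s,k}}\big(z_s^k-\bar z_s,\;v_s^k-\bar v_s\big).
$$
If $k=qt$, one more processor evaluates $\phi_t(z_t)$, which is needed to recover $w_{t+1}$.

Step 2 is well defined because $\Theta_k\succeq\Xi_k\succ0$ on $\mathcal N_k$.

### 3.3. Optimality

The lower bounds use linear plants in which information is released one level at a time. For real $q\ge1$, let $\bar k=\lceil qT\rceil$ and $\mathbb G=(\mathbb R^m)^{\bar k+1}$. The summands of $\mathbb G$ are called levels $0,\dots,\bar k$. For a vector $g$ with entries in $\mathbb G$, let $g[k]$ be its part on level $k$, and let $g[{\le}k]$ be its part on the levels up to $k$.

A *graded plant* is (1) with entries in $\mathbb G$ and the following two properties.

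- Each $\phi_t=\Delta_t$ is linear, has norm at most one, and maps levels $\le k$ into levels $\le k+1$ for every $k$.
- The disturbance is fixed, and $w_t$ is supported on levels $\le qt$.

A trajectory of this plant is *graded* if each $u_t$ is supported on levels $\le qt$.

The first lemma shows that, in high dimension, no controller can do appreciably better than the graded trajectories. It adapts the random-rotation technique of Nemirovski (1994) and Carmon, Duchi, Hinder, and Sidford (2020) to a feedback loop.

**Lemma 1.** *Fix a graded plant and $\varepsilon,\bar u>0$. There is $\alpha>0$ such that the following holds for all large $d$. For every $(q,P)$-controller with $P\le e^{\alpha d}$, there are a linear isometry $V:\mathbb G\to\mathbb R^d$ and a smooth admissible model such that, under the disturbance $Vw$ and with probability at least $3/4$, one of the following occurs:*

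- *$\|u_t\|>\bar u$ for some $t<T$;*
- *up to time $T$, $(V^\top x,V^\top u)$ is within $\varepsilon$ of a graded trajectory.*

*The model is time-invariant if $\Delta_t$ is. Its second derivative is bounded independently of $d$ and of the controller.*

**Proof.** See Appendix A.

The second lemma is a form of the interpolation theorem of Lance (1969).

**Lemma 2.** *Suppose that $\|\mu[{\le}k]\|\le\|\nu[{\le}k+1]\|$ for $0\le k\le\bar k$, where level $\bar k+1$ is the zero space. Then $\mu=\Delta^\top\nu$ for some linear $\Delta$ with $\|\Delta\|\le1$ that maps levels $\le k$ into levels $\le k+1$ for every $k$.*

**Proof.** Let $b_k=(\|\nu[{\le}k+1]\|^2-\|\mu[{\le}k]\|^2)^{1/2}$ for $k\ge-1$. There are linear maps of norm at most one that send $\nu[0]$ to $b_{-1}$, and $(b_{k-1},\nu[k+1])$ to $(\mu[k],b_k)$, since the norms agree. Connect these maps in cascade through the scalar coordinate, and discard its last value. The resulting map $\Delta^\top$ has norm at most one, and its output on level $k$ depends only on the input levels $\le k+1$. □

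**Theorem 1.** *Let $q$ and $T$ be positive integers, $Q\succeq0$, and $R\succ0$.*

*(a) If $J>J^\star$, Algorithm 1 is a $(q,T+1)$-controller that satisfies (3) for every $d$, every admissible model, and every disturbance.*

*(b) If $0<J<J^\star$, there is $\alpha>0$ such that, for all large $d$, every $(q,P)$-controller with $P\le e^{\alpha d}$ violates (3) with probability at least $3/4$ for some smooth admissible model and some disturbance.*

**Proof.** (a) Let $\Phi_k=\max_{\mathcal N_k}(2\ell_k-\Theta_k)$ for $0\le k\le\bar k$. Since $\Theta_0=\Xi_0+\|\lambda_0\|^2$, we have $\Phi_0\le\|w_0\|^2$.

Let $\zeta_{s,k}=a_{s,k}\mu_s^\circ$ and $\upsilon_{s,k}$ be the increments of $\bar z_s$ and $\bar v_s$ in round $k$. Take $\xi\in\mathcal N_{k+1}$. The stationarity in Step 2 gives
$$
\begin{aligned}
2\ell_{k+1}(\xi)-\Theta_{k+1}(\xi)={}&\Phi_k-\Theta_k(\xi-\xi^\circ)+\sum_s\Big(a_{s,k}\|\mu_s-\mu_s^\circ\|^2-\frac{\|\zeta_{s,k}\|^2}{a_{s,k}}\Big)\\
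&+\sum_s\big(2\langle\nu_s,\upsilon_{s,k}\rangle-a_{s,k}\|\nu_s\|^2\big)+\sum_{qt=k+1}\big(2\langle\lambda_t,w_t\rangle-\|\lambda_t\|^2\big).
\end{aligned}
$$
The form $\Theta_k-\sum_sa_{s,k}\|\mu_s\|^2$ equals $\Xi_{k+1}$, which is nonnegative at $\xi-\xi^\circ\in\mathcal N_{k+1}$. Completing the squares in the last line therefore yields
$$
\Phi_{k+1}\le\Phi_k+\sum_s\frac{\|\upsilon_{s,k}\|^2-\|\zeta_{s,k}\|^2}{a_{s,k}}+\sum_{qt=k+1}\|w_t\|^2. \tag{7}
$$

After the last round, $\mathcal N_{\bar k}$ is the whole space. By (4),
$$\ell_{\bar k}(\xi)=\langle p,y\rangle+\langle\mu,z-\bar z\rangle-\langle\nu,v-\bar v\rangle,$$
where $y,z,v$ belong to the actual trajectory. The choice $p=y/J$ and $\mu_s=(z_s-\bar z_s)/c_{s,\bar k}$ gives
$$
\Phi_{\bar k}\ge\frac{\|y\|^2}{J}+\sum_s\frac{\|z_s-\bar z_s\|^2-\|v_s-\bar v_s\|^2}{c_{s,\bar k}}. \tag{8}
$$

The update in Step 3 is that of a weighted mean. Applying the weighted variance identity once per round gives
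$$
\sum_{k<\bar k}\frac{\|\zeta_{s,k}\|^2}{a_{s,k}}+\frac{\|z_s-\bar z_s\|^2}{c_{s,\bar k}}
=\frac{\|z_s\|^2}{c_{s,0}}+\sum_{k<\bar k}\Big(\frac1{c_{s,k+1}}-\frac1{c_{s,k}}\Big)\|z_s-z_s^k\|^2. \tag{9}
$$
The same identity holds for $\upsilon$ and $v$. By (2), its right-hand side is no larger than that of (9). Summing (7) and using (8) now proves (3).

(b) Choose $J'\in(J,J^\star)$ and use $J'$ in $\Xi_k$. As $c$ ranges over (5), the tuples $(\Xi_k|_{\mathcal N_k})_k$ form a convex set. This set misses the open cone of positive definite tuples. By the separation theorem, there are positive semidefinite matrices $Z_k$ on $\mathcal N_k$, not all zero, with $\sum_k\operatorname{tr}(Z_k\Xi_k)\le0$ for all such $c$.

Factoring the $Z_k$ gives a nonzero $\xi$ with entries in $\mathbb G$, for a suitable $m$, such that
$$
\xi[k]\in\mathcal N_k,\qquad \sum_k\Xi_k(\xi[k])\le0 .
$$
By continuity, the inequality also holds on the closure of (5). We use it in two ways.

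First, take $c=0$ and define $w_t=\lambda_t[{\le}qt]$. This gives $J'\|p\|^2\le\|w\|^2$.

Second, fix $s$ and $k$. Let $c_{s,j}=\Lambda$ for $j\le k$, let all other weights vanish, and let $\Lambda\to\infty$. This gives $\|\mu_s[{\le}k]\|\le\|\nu_s[{\le}k+1]\|$. Lemma 2 then provides a graded plant with $\mu_s=\Delta_s^\top\nu_s$ and with the disturbance $w$ just defined.

If $p$ were zero, backward induction in $s$ would give $\nu_s=0$ and $\mu_s=0$ for all $s$, contrary to $\xi\ne0$. Thus $p\ne0$, and hence $w\ne0$.

Along any graded trajectory, $\langle\mu,z\rangle=\langle\nu,v\rangle$. Also $\langle\beta,u\rangle=0$, because $\beta_t[k]=0$ for $k\le qt$. Hence (4) reads $\langle p,y\rangle=\|w\|^2$, and
$$
\|y\|^2\ge\|w\|^4/\|p\|^2\ge J'\|w\|^2 .
$$
Apply Lemma 1 with $\varepsilon$ small and with $\bar u$ so large that $\|u_t\|>\bar u$ violates (3). The map $V^\top$ does not increase norms, so both alternatives of the lemma violate (3). □

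## 4. Stabilization with a receding horizon

Algorithm 1 plans up to a final time. We now turn to indefinite operation with a fixed number of processors. The goal is
$$
\|x_t\|+\|u_t\|\le M\sum_{j=0}^t\rho^{\,t-j}\|w_j\|\quad\text{for all }t\ge0. \tag{S}
$$
For $\rho<1$, this is global exponential input-to-state stability. We will show that the infimum of the dimension-free rates is
$$
\rho^\star(q)=\sup\left\{\frac{|\sigma|}{\max(1,\|\Delta\|)^q}:\ \operatorname{rank}\begin{bmatrix}A+E\Delta C-\sigma I& B+E\Delta D\end{bmatrix}<n\right\}. \tag{10}
$$
Here $d=1$, the number $\sigma$ and the matrix $\Delta$ are complex, and $\sup\emptyset=0$.

The rank condition is the Hautus test. For given $\sigma$, the least $\|\Delta\|$ that satisfies it is a structured version of the distance to uncontrollability (Eising, 1984). Matrices with $\|\Delta\|\le1$ describe modes that no amount of computation can move. Matrices with $\|\Delta\|>1$ describe plants outside the admissible class. These still obstruct control, with an effect that is divided by $\|\Delta\|$ in each round.

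### 4.1. Parallelized implementation

The controller stores a plan $(\hat x_s,\hat u_s)_{s\ge0}$ with finitely many nonzero entries. It corrects the plan by filtering the normalized defects
$$
e_s=F^{-1}\big(f_s(\hat x_s,\hat u_s)-\hat x_{s+1}\big), \tag{11}
$$
where $F$ is a scaling matrix. Put $H(\sigma)=[A-\sigma I\ \ B]$ and $G=[C\ \ D]$. The quality of a filter $K(\sigma)=\sum_jK_j\sigma^{-j}$ at radius $r$ is measured by
$$
g(K,r)=\max_{|\sigma|=r}\|I+F^{-1}H(\sigma)K(\sigma)\|+\max_{|\sigma|=r}\|GK(\sigma)\|.
$$
The first term is the part of the defect that the correction leaves behind. The second bounds the new defect caused by the nonlinearity.

**Lemma 3.** *Let $q>1$ and $\rho>\rho^\star(q)$. There are an invertible $F$ with $\|F^{-1}E\|\le1$, radii $0<r_-<r_+$, a number $\theta<1$, and real filters $K_r(\sigma)=\sum_{|j|\le b}K_{r,j}\sigma^{-j}$ with coefficients Lipschitz in $r\in[r_-,r_+]$, such that*
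$$
g(K_r,r)\le\theta(\rho/r)^{1/q},\qquad K_{r_-}=0,\qquad K_{r_+}(\sigma)=\sigma^{-1}\begin{bmatrix}F\\0\end{bmatrix}.
$$

**Proof.** See Appendix B.

These filters may be noncausal, whereas past inputs cannot be revised. We resolve this conflict by letting the radius decrease slowly along the horizon. For a horizon $N\ge6$, put $r(l)=r_+$ for $l\le N/3$ and $r(l)=r_-$ for $l\ge2N/3$, with $\log r(l)$ affine in between. The first third of the horizon then only simulates the plant, and the inputs are revised in the middle third. This choice was suggested by the passage from pointwise positivity to positivity in strongly weighted spaces (Catlin & D'Angelo, 1996), although that result is not used.

**Algorithm 2** (round starting at $\tau=k/q$, with $t=\lfloor\tau\rfloor$; the plan is initially zero)

*Step 1. Measurement.* Set $\hat x_t\leftarrow x_t$.

*Step 2. Evaluation.* Compute (11) for $s\ge t$ in parallel, and put $e_s=0$ for $s<t$.

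*Step 3. Correction.* For all $s$ in parallel, set
$$
(\hat x_s,\hat u_s)\leftarrow(\hat x_s,\hat u_s)+\sum_{|j|\le b}K_{r(s-\tau),\,j}\,e_{s-j}.
$$

At every integer time $t$, the input $u_t=\hat u_t$ is applied. Neither a round in progress nor a later round changes this entry. Since the plan vanishes for $s\ge\tau+2N/3$, at most $N$ evaluations are needed per round.

### 4.2. Convergence

Define
$$
W(l)=\exp\Big(-\int_0^l\log r(l')\,dl'\Big),\qquad \|e\|_\tau^2=\sum_sW(s-\tau)^2\|e_s\|^2 .
$$

**Lemma 4.** *If $N$ is large enough, independently of $d$ and the model, the defects $e^+$ after Step 3 satisfy $\|e^+\|_{\tau+1/q}\le\rho^{1/q}\|e\|_\tau$.*

**Proof.** See Appendix C.

**Theorem 2.** *Let $q>1$ be real.*

*(a) If $\rho>\rho^\star(q)$, there are $N$ and $M$ such that Algorithm 2 is a $(q,N)$-controller satisfying (S) for every $d$, every admissible model, and every disturbance.*

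*(b) Let $0<\rho<\rho^\star(q)$ and $M>0$. There is $\alpha>0$ such that, for all large $d$, every $(q,P)$-controller with $P\le e^{\alpha d}$ violates (S) with probability at least $3/4$ for some smooth time-invariant admissible model and some initial state, with $w_t=0$ for $t\ge1$.*

*In particular, dimension-free exponential stabilization with subexponentially many processors is possible if and only if $\rho^\star(q)<1$.*

**Proof.** (a) At least one round starts in each interval $[t,t+1)$, and each such round sets $\hat x_{t+1}=f_t(x_t,u_t)$. The next measurement therefore changes $\hat x_{t+1}$ by exactly $w_{t+1}$. This changes $e_{t+1}$ by $O(\|w_{t+1}\|)$ and leaves the later defects unchanged. By Lemma 4, the defects of the round starting at $\tau$ satisfy
$$
\|e\|_\tau\le M_1\sum_{j\le\tau}\rho^{\tau-j}\|w_j\|
$$
for a constant $M_1$. The vector $(x_t-w_t,u_t)$ is the sum of the corrections made to stage $t$ by the rounds starting in $(t-N,t)$. There are at most $qN+1$ of these, and each is bounded by a constant times $\|e\|_\tau$. This proves (S), with constants independent of $d$.

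(b) Choose $(\sigma,\Delta)$ in (10) with $|\sigma|\delta^{-q}>\rho$, where $\delta=\max(1,\|\Delta\|)$. Let $\lambda$ be a unit vector such that $\lambda^*$ annihilates the matrix in (10).

Take $m=2$ and identify $\mathbb R^2$ with $\mathbb C$. Define a graded plant by
$$v[0]=0,\qquad v[k+1]=\delta^{-1}\Delta z[k]\quad(0\le k<\bar k),$$
with $x_0=\lambda$ on level zero. Along a graded trajectory, $x_t$ and $z_t$ are supported on levels $\le qt$. In particular, $z_t[\bar k]=0$ for $t<T$. The sums $\tilde x_t=\sum_k\delta^kx_t[k]$ and $\tilde u_t=\sum_k\delta^ku_t[k]$ therefore obey
$$
\tilde x_{t+1}=(A+E\Delta C)\tilde x_t+(B+E\Delta D)\tilde u_t .
$$
Thus $\lambda^*\tilde x_T=\sigma^T$ for every graded input. The Cauchy–Schwarz inequality gives
$$
\|x_T\|\ge\frac{|\sigma|^T}{\delta^{\bar k}\sqrt{\bar k+1}},\qquad \bar k=\lceil qT\rceil .
$$
Fix $T$ so large that the right-hand side exceeds $2M\rho^T$. Lemma 1 with $\varepsilon=M\rho^T$ and $\bar u=M\max(1,\rho)^T$ completes the proof. □

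**Remark 2.** Replacing $\phi$ by $h\phi(\cdot/h)$ and multiplying all signals by $h>0$ preserves (2), (3), and (S), while dividing the second derivative by $h$. Both lower bounds therefore persist under any prescribed positive bound on the curvature of the model. They do not conflict with local results for Newton-type methods, because the offending initial states are then large. They show that, when $\rho^\star(q)\ge1$, such results cannot be extended to global, dimension-free exponential stability.

## 5. Examples and number of processors

### 5.1. Explicit rates

*Input delay.* Adding one sample of input delay replaces the matrix in (10) by
$$
\begin{bmatrix}A+E\Delta C-\sigma I&B+E\Delta D&0\\0&-\sigma I&I\end{bmatrix}.
$$
This matrix loses row rank exactly when the original one does. Hence no finite input delay changes $\rho^\star(q)$, although $N$ and $M$ may grow.

For example, $x_{t+1}=L\phi_t(x_t)+u_{t-h}$ has $\rho^\star(q)=0$. Every $q>1$ thus suffices, whatever the values of $L$ and $h$. A predictor recomputed at each sample would need $h$ consecutive evaluations. The first third of Algorithm 2 avoids this in the manner of the sequential predictors used for delay compensation (Mazenc & Malisoff, 2017).

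*A nonlinearity in both state and input.* Consider $x_{t+1}=u_t+\gamma\phi_t(\kappa x_t,u_t)$ with $0<\gamma<1$ and $\kappa>0$. Rank is lost exactly at $\Delta=[\sigma/(\gamma\kappa)\ \ {-1/\gamma}]$. Maximizing over $|\sigma|$ gives
$$
\rho^\star(q)=\kappa\,\gamma^q\,\frac{(q-1)^{(q-1)/2}}{q^{q/2}} .
$$

### 5.2. Number of processors

Consider a single-input plant with an actuator nonlinearity,
$$
x_{t+1}=Ax_t+B\psi_t(u_t)+w_{t+1},\qquad\psi_t(u)=u+\gamma\phi_t(u),\qquad0<\gamma<1. \tag{12}
$$
Here $B$ has one column, $(A,B)$ is controllable, and the eigenvalues $\sigma_1,\dots,\sigma_n$ of $A$ have modulus at least one. Rank is lost in (10) only at $\Delta=-1/\gamma$, so $\rho^\star(q)=\gamma^q\max_i|\sigma_i|$. Define
$$
q_{\rm seq}=\frac{\max_i\log|\sigma_i|}{\log(1/\gamma)},\qquad q_{\rm tot}=\frac{\sum_i\log|\sigma_i|}{\log(1/\gamma)} .
$$

**Theorem 3.** *Consider (12) under these assumptions, with $q>1$ and a fixed $P$.*

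*(a) If $q>q_{\rm seq}$ and $Pq>q_{\rm tot}$, a deterministic $(q,P)$-controller makes (S) a dimension-free guarantee with some $\rho<1$.*

*(b) If deterministic $(q,P)$-controllers achieve such a guarantee, then $q>q_{\rm seq}$ and $Pq+1>q_{\rm tot}$.*

The proof of Theorem 3 is given in Appendix D.

The gap of one arises because the plant itself evaluates $\phi_t$ once per sample. The numerator of $q_{\rm tot}$ is the topological entropy, which also governs the data-rate theorem and sector-bounded quantization (Fu & Xie, 2005).

Apart from that gap and the restriction $q>1$, the required processor speed is $\max(q_{\rm seq},q_{\rm tot}/P)$. The speed-up is therefore linear until $P$ reaches $q_{\rm tot}/q_{\rm seq}\le n$. Further processors do not lower the stabilization threshold.

## 6. Conclusion

For unconstrained plants with a globally Lipschitz black-box nonlinearity, the dimension-free limits of real-time control have been determined. The best finite-time cost for integer $q$ is the value of a semidefinite program, and the best decay rate for $q>1$ is a discounted Hautus test. Both are approached by evaluating all stages in parallel and correcting with precomputed matrices. In this worst-case sense, carrying the reuse of matrices in Deng and Ohtsuka (2019) to its extreme loses nothing.

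The lower bounds require large $d$, so faster control may be possible in low dimension or for small signals. The constants $N$ and $M$ in Theorem 2 have not been optimized and may be large. Hard constraints, and the processor tradeoff for general plants, remain open.

## Appendix A. Proof of Lemma 1

Let $V=[V_0,\dots,V_{\bar k}]$ be a uniformly random isometry, independent of the random seed of the controller. If $\|u_t\|\le\bar u$ for all $t<T$, then $\|u_t\|,\|z_t\|\le R_0$ for $t<T$, where $R_0$ is independent of $d$ and of the admissible model.

We use two smooth radial maps with Lipschitz constant one. The map $\pi$ is the identity on the ball of radius $R_0$ and takes values in the ball of radius $2R_0$. The map $\chi$ is applied to each level separately. It vanishes on the ball of radius $\eta$ and moves no point by more than $2\eta$. Define
$$
\phi_t(z)=V\Delta_t\,\chi\big(V^\top\pi(z)\big). \tag{A.1}
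$$
This model is smooth and admissible, and its second derivative is bounded in terms of $R_0$ and $\eta$.

For $0\le k<\bar k$, let *batch* $k$ consist of the points whose evaluation starts in $[k/q,(k+1)/q)$, together with $z_t$ and $u_t$ if $t$ lies in this interval. A batch has at most $P+2$ points.

Consider an auxiliary closed loop. In batch $k$, its processors and its plant use (A.1) with the levels above $k$ of $V^\top\pi(z)$ replaced by zero. This truncated model depends only on $V_0,\dots,V_{k+1}$. Its values reach the controller no earlier than time $(k+1)/q$, because an evaluation takes $1/q$ and a plant step takes $1\ge1/q$. The disturbances that occur before time $(k+1)/q$ depend only on $V_0,\dots,V_k$. By induction, batch $k$ of the auxiliary loop is a function of the seed and $V_0,\dots,V_k$.

Condition on these variables. Each column of $V_j$ with $j>k$ is then uniform on the unit sphere of a subspace of dimension $d'\ge d-m\bar k$. Its inner product with a fixed vector of norm at most $2R_0$ has modulus at least $h$ with probability at most $2\exp(-d'h^2/(8R_0^2))$.

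A union bound gives $\alpha>0$ with the following property. For large $d$ and $P\le e^{\alpha d}$, with probability at least $3/4$, every point $z$ of every batch $k$ satisfies
$$
\big\|(V^\top\pi(z))[j]\big\|<\eta\qquad\text{for all }j>k. \tag{A.2}
$$
On this event, the truncated model agrees with (A.1) in a neighborhood of each evaluated point. All values and derivatives coincide, and so the two closed loops coincide. Fix a $V$ for which the conditional probability of (A.2) is at least $3/4$.

Suppose that (A.2) holds and that $\|u_t\|\le\bar u$ for all $t<T$. Then $V^\top u_t$ is within $\eta\sqrt{\bar k}$ of a vector supported on levels $\le qt$. Also, $V^\top\phi_t(z_t)$ is within $2\eta\sqrt{\bar k+1}$ of $\Delta_tV^\top z_t$. Hence $(V^\top x,V^\top u)$ is within $M_0\eta$ of a graded trajectory, where $M_0$ depends only on the graded plant. Choose $\eta=\varepsilon/M_0$. □

## Appendix B. Proof of Lemma 3

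Put $\kappa(r)=(\rho/r)^{1/q}$.

*Step 1: solutions at one point.* Fix $|\sigma|\ge\rho$ and write $H=H(\sigma)$ and $\kappa=\kappa(|\sigma|)\le1$. Taking $\Delta=0$ in (10) shows that $H$ has full row rank. Among the solutions of $HY_0+E=0$, choose one for which the range of $GY_0$ is orthogonal to $G\ker H$. We claim that $h:=\|GY_0\|<\kappa$.

Suppose that $h\ge\kappa$. Take a unit vector $\mu$ in the range of $GY_0$ with $\|\mu^*GY_0\|=h$. Since $\mu^*G$ vanishes on $\ker H$, we have $\mu^*G=-\lambda^*H$ for some $\lambda$. Then $\lambda^*E=\mu^*GY_0$ has norm $h$, so $\lambda\ne0$. The matrix $\Delta=h^{-2}E^\top\lambda\mu^*$ satisfies
$$
\lambda^*(H+E\Delta G)=0,\qquad\max(1,\|\Delta\|)\le1/\kappa .
$$
This gives $\rho^\star(q)\ge|\sigma|\kappa^q=\rho$, a contradiction.

*Step 2: choice of $F$.* Let $F=(EE^\top+\eta^2I)^{1/2}$ with $0<\eta\le1$, so that $\|F^{-1}E\|\le1$. We show that, for suitable $\eta$, every circle $|\sigma|=r\ge\rho$ carries matrices $Y(\sigma)$ with
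$$
H(\sigma)Y(\sigma)+F=0,\qquad\sup_{|\sigma|=r}\|GY(\sigma)\|<\kappa(r). \tag{B.1}
$$

For large $r$, take the state block of $Y$ to be $(\sigma I-A)^{-1}F$ and the input block to be zero. Then $\|GY\|=O(1/r)$ uniformly in $\eta$. Because $q>1$, (B.1) holds for $r\ge r_0$, where $r_0>\rho$ is independent of $\eta$.

On the annulus $\rho\le|\sigma|\le r_0$, the pseudoinverse $H^\dagger$ is continuous. A solution $Y_0$ at $\sigma$ yields the nearby solution $Y_0-H(\sigma')^\dagger(H(\sigma')Y_0+E)$ at any nearby $\sigma'$. By compactness, there is $\epsilon>0$ such that every point of the annulus has a solution with $\|GY_0\|\le\kappa-2\epsilon$. Choose $\eta$ with $\eta\|GH^\dagger\|\le\epsilon$ on the annulus. Then
$$
Y=Y_0E^\top F^{-1}-\eta^2H^\dagger F^{-1}
$$
satisfies $HY+F=0$ and $\|GY\|\le\kappa-\epsilon$.

*Step 3: a filter for each radius.* Call $K$ *valid* at $r$ if $g(K,r)<\kappa(r)$. For $r<\rho$, the zero filter is valid.

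For $r\ge\rho$, the constant matrix $Y(\sigma_0)$ makes $I+F^{-1}H(\sigma)Y(\sigma_0)$ arbitrarily small for $\sigma$ near $\sigma_0$. Combine finitely many such matrices by a partition of unity on the circle. By (B.1), this gives a continuous valid $K$. Approximate it uniformly by a Laurent polynomial. Averaging $K(\sigma)$ with $\overline{K(\bar\sigma)}$ then makes the coefficients real without increasing $g$.

The filter prescribed for $r_+$ has $g=(\|F^{-1}AF\|+\|CF\|)/r$. It is therefore valid at some large $r_+>\rho$.

*Step 4: interpolation.* Put $r_-=\rho/2$. Validity is an open condition in $r$ and a convex condition in $K$. Cover $[r_-,r_+]$ by finitely many relatively open intervals, each with one valid filter, so that each endpoint lies only in the interval of its prescribed filter. A smooth partition of unity gives $K_r$, and compactness gives $\theta<1$. □

## Appendix C. Proof of Lemma 4

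Let $h_s$ be the correction made to stage $s$. For $s\ge t$, (2) and $\|F^{-1}E\|\le1$ give
$$
\|e_s^+\|\le\big\|e_s+F^{-1}\big([A\ \ B]h_s-[I\ \ 0]h_{s+1}\big)\big\|+\|Gh_s\|. \tag{C.1}
$$
For $s<t$, $e^+_s=0$ by definition.

Let $U_{r,j}$ and $Z_{r,j}$ be the coefficients of $\sigma^{-j}$ in $I+F^{-1}HK_r$ and $GK_r$, respectively. They vanish for $|j|>b+1$. The function $r(l)$ has Lipschitz constant $O(1/N)$. Consequently, for $|j|\le b+1$,
$$
\frac{W(l-1/q)}{W(l-j)}=r(l)^{1/q-j}+O(1/N).
$$
With $\tilde e_s=W(s-\tau)e_s$, inequality (C.1) becomes
$$
W(s-\tau-1/q)\|e_s^+\|\le\Big\|\sum_j\tilde U_{s,j}\tilde e_{s-j}\Big\|+\Big\|\sum_j\tilde Z_{s,j}\tilde e_{s-j}\Big\|, \tag{C.2}
$$
where $|j|\le b+1$ and, with $r=r(s-\tau)$,
$$\tilde U_{s,j}=r^{1/q-j}U_{r,j}+O(1/N),\qquad \tilde Z_{s,j}=r^{1/q-j}Z_{r,j}+O(1/N).$$

Take an interval $\mathcal I$ of $L$ consecutive indices and freeze $r$ at one of them. This changes the coefficients on $\mathcal I$ by $O(L/N)$. By Parseval's identity, the norms of the two frozen convolution operators add up to
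$$r^{1/q}g(K_r,r)\le\theta\rho^{1/q}.$$
Let $\mathcal I'$ be $\mathcal I$ enlarged by $b+1$ indices on each side. The $\ell^2(\mathcal I)$ norm of the left-hand side of (C.2) is then at most $(\theta\rho^{1/q}+O(L/N))\|\tilde e\|_{\ell^2(\mathcal I')}$.

Square this bound and sum over all intervals of length $L$. Each index belongs to $L$ intervals and to $L+2b+2$ enlarged intervals. Therefore
$$
\|e^+\|_{\tau+1/q}\le\big(\theta\rho^{1/q}+O(L/N)\big)\sqrt{1+(2b+2)/L}\;\|e\|_\tau .
$$
Take $L=\lfloor\sqrt N\rfloor$ and $N$ large. □

## Appendix D. Proof of Theorem 3

**(a)** Choose real coordinates in which $A=\operatorname{diag}(A_1,\dots,A_m)$, where $A_i$ is $n_i\times n_i$, its eigenvalues have modulus $r_i$, and $r_1>\dots>r_m$. Partition $B$ accordingly and put
$$\Gamma_{ij}=[A_i^{-1}B_i,\dots,A_i^{-n_j}B_i].$$
Controllability makes $\Gamma_{ii}$ invertible.

By assumption, there are $\alpha_i$ with $\log r_i/\log(1/\gamma)<\alpha_i<q$ and $\sum_in_i\alpha_i<Pq$. Fix an integer $\tau$ so large that $k_i=\lceil\alpha_i\tau\rceil$ satisfies
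$$
k_i\le\lfloor q\tau\rfloor,\qquad\sum_in_ik_i\le P\lfloor q\tau\rfloor,\qquad\gamma^{k_i}\|\Gamma_{ii}^{-1}A_i^\tau\Gamma_{ii}\|<\tfrac12. \tag{D.1}
$$

The controller stores a finitely supported input plan, initially zero. At each multiple $t$ of $\tau$, it knows all the values $\psi_s(\hat u_s)$. It can therefore compute the residual
$$
\omega_t=x_t+\sum_{s\ge t}A^{t-s-1}B\psi_s(\hat u_s).
$$
With an unchanged plan, this residual would obey $\omega_{t+1}=A\omega_t+w_{t+1}$.

During $[t,t+\tau]$, the controller revises the $n$ stages
$$s=t+\tau+jL+l,\qquad 1\le j\le m,\quad 0\le l<n_j,$$
where the integer $L\ge n$ is chosen below. Their columns $A^{t-s-1}B$ form a matrix $\Gamma$ with blocks $A_i^{-\tau-jL}\Gamma_{ij}$.

Choose $s_i>0$ with $r_{i+1}<s_i/s_{i+1}<r_i$, and let $S=\operatorname{diag}(s_i^LI_{n_i})$. The matrix $\tilde\Gamma=S\operatorname{diag}(A_i^{\tau+iL})\,\Gamma S^{-1}$ has blocks
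$$(s_i/s_j)^LA_i^{(i-j)L}\Gamma_{ij}.$$
For $i\ne j$, we have $(s_i/s_j)r_i^{\,i-j}<1$. Hence $\tilde\Gamma\to\operatorname{diag}(\Gamma_{ii})$ as $L\to\infty$. Moreover, $S\Gamma^{-1}A^\tau\Gamma S^{-1}=\tilde\Gamma^{-1}A^\tau\tilde\Gamma$. By (D.1), we can fix $L$ such that $\Gamma$ is invertible and
$$
\big\|S\Gamma^{-1}A^\tau\Gamma S^{-1}\operatorname{diag}(\gamma^{k_i}I_{n_i})\big\|\le\tfrac12. \tag{D.2}
$$

The entries of $h_t=-\Gamma^{-1}\omega_t$ are the increments of $\psi_s$ that would cancel the residual. At a stage of group $j$, the controller repeats the following operation $k_j$ times: add the outstanding increment to $\hat u_s$ and evaluate $\psi_s$. By (2), each repetition multiplies the norm of the outstanding increment by at most $\gamma$.

These $n$ chains of evaluations fit into $\lfloor q\tau\rfloor$ rounds by the rule of McNaughton (1959). Lay the chains end to end and cut the result into at most $P$ pieces of that length. A chain that is cut occupies disjoint rounds on two processors, because $k_j\le\lfloor q\tau\rfloor$.

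By (D.2),
$$
\|Sh_{t+\tau}\|\le\tfrac12\|Sh_t\|+O\Big(\sum_{t<j\le t+\tau}\|w_j\|\Big).
$$
Each revision of an input has norm at most $\|h_t\|/(1-\gamma)$, and revisions reach only a bounded distance ahead. Together with the definition of $\omega_t$ and (12), this gives (S) with $\rho=2^{-1/\tau}$.

**(b)** Theorem 2 gives $q>q_{\rm seq}$. For the second inequality, fix $0<\gamma'<\gamma$ and $T$, and let $d$ be large. Write $x_t$ as a $d\times n$ matrix $X_t$. Let $X_0$ have orthonormal columns, and let the later disturbances vanish. The processors and the plant start at most $k_T=P(qT+1)+T$ evaluations before time $T$. We answer them in the order of their starting times.

We maintain a subspace $\mathcal U\subset\mathbb R^d$, initially zero, and a linear map $\Psi$ on it with
$$
\|\Psi u-u\|=\gamma'\|u\|,\qquad u\in\mathcal U. \tag{D.3}
$$
A point $u\in\mathcal U$ receives the answer $\psi(u)=\Psi u$, and all derivatives of $\phi$ are reported as zero. Put $\mathcal Y=\Psi\mathcal U$. By (D.3), $\langle u,\Psi u\rangle>0$ for nonzero $u\in\mathcal U$. Hence $\dim\mathcal Y=\dim\mathcal U$ and $\mathcal U\cap\mathcal Y^\perp=\{0\}$.

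If a new point $u$ lies outside $\mathcal U$, then $\mathcal U+\mathbb Ru$ contains a unit vector $a\perp\mathcal Y$, and $a\notin\mathcal U$. Choose a unit vector $a'$ orthogonal to $\mathcal U$, $\mathcal Y$, $a$, and the columns of $X_0$. Extend $\Psi$ to $\mathcal U+\mathbb Ru$ by
$$
\Psi a=(1-\gamma'^2)a+\gamma'\sqrt{1-\gamma'^2}\,a' .
$$
Then $\|\Psi a-a\|=\gamma'$, and $\langle\Psi a-a,\Psi u'-u'\rangle=\gamma'^2\langle a,u'\rangle$ for $u'\in\mathcal U$. Thus (D.3) is preserved.

The extension adds to $\mathcal Y$ the orthogonal unit vector $\sqrt{1-\gamma'^2}\,a+\gamma'a'$. Let $X^\perp$ be the projection of $X_0$ onto $\mathcal Y^\perp$ before the extension. Its Gram matrix is replaced by
$$
(X^\perp)^\top\big(I-(1-\gamma'^2)aa^\top\big)X^\perp .
$$
By the matrix determinant lemma, the determinant is multiplied by at least $\gamma'^2$.

Every applied value $\psi(u_t)$ lies in the final space $\mathcal Y$. The projection of $X_T$ onto $\mathcal Y^\perp$ is therefore the final $X^\perp$ multiplied by the $T$th power of $A^\top$. Consequently,
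$$
\|x_T\|^n\ge\det(X_T^\top X_T)^{1/2}\ge\gamma'^{\,k_T}|\det A|^T. \tag{D.4}
$$

It remains to realize the answers by a smooth admissible model. Let $\mathcal S$ consist of zero and the evaluated points. Choose a smooth cutoff $\vartheta$ with values in $[0,1]$ that equals one near zero and satisfies $|r\vartheta'(r)|\le\gamma/\gamma'-1$. A function that varies slowly in $\log r$ has this property. Rescale it so that the terms of the sum in
$$
\pi(u)=u-\sum_{a\in\mathcal S}\vartheta(\|u-a\|)(u-a)
$$
have disjoint supports. Then $\pi$ has Lipschitz constant at most $\gamma/\gamma'$ and equals $a$ near each $a\in\mathcal S$. With $\Pi$ the orthogonal projector onto $\mathcal U$, the model $\phi=\gamma^{-1}(\Psi-I)\Pi\pi$ is admissible and reproduces every answer.

Comparing (D.4) with (S), and letting $T\to\infty$ and then $\gamma'\to\gamma$, gives
$$\gamma^{Pq+1}|\det A|\le\rho^n<1.$$
Hence $Pq+1>q_{\rm tot}$. □
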